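# Optimal regularization weights in a generalized total variation model without smoothing: Existence and sharp regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bilevel model of Hintermüller, Rautenberg, Wu and Langer selects a spatially distributed total variation weight under an $H^1$-penalty and constant positive bounds. Its optimal weights are known to be Hölder continuous and of class $H^2$ once the lower-level problem has been smoothed. We determine what remains without smoothing. We work on a bounded convex domain of any dimension and treat denoising of bounded data, as well as Tikhonov-stabilized inversion of an operator that is bounded from $L^1$ to $L^2$. Optimal weights exist, and every local minimizer is log-Lipschitz up to the boundary, with gradient locally in BMO. The main tool is that the reconstruction is a Lipschitz function of the logarithm of the weight, from $W^{1,s}$ to $L^s$, for $1\le s\le\infty$. For the anisotropic total variation used in the model, the modulus is sharp in every dimension $\ell\ge2$: we solve a denoising instance exactly, and its unique optimal weight is neither Lipschitz nor in $H^2$.

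*Mathematics Subject Classification.* 94A08, 49K40, 49N60, 35J86.

*Key words and phrases.* Weighted total variation, bilevel optimization, variance corridor, obstacle problem, log-Lipschitz regularity, calibration.

## 1. Introduction

In [12, 13] an image $u$ and a regularization weight $\alpha$ are recovered together from data $f\in L^2(\Omega)$ by means of the problem

$$\text{minimize}\quad \hat J(\alpha):=j(u_\alpha)+\frac\lambda2|\alpha|_{H^1}^2\quad\text{over }\alpha\in\mathcal A_{\rm ad},\tag{$\mathbb P$}$$

where $\mathcal A_{\rm ad}:=\{\alpha\in H^1(\Omega):\underline\alpha\le\alpha\le\overline\alpha\}$, with constants $\lambda>0$ and $0<\underline\alpha<\overline\alpha$. The reconstruction is $u_\alpha:=B^{-1}(\operatorname{div}\mathbf p+K^*f)$, where $\mathbf p$ solves

$$\text{minimize}\quad\tfrac12|\operatorname{div}\mathbf p+K^*f|_B^2\quad\text{over }\mathbf K(\alpha):=\{\mathbf p\in H_0(\operatorname{div}):|\mathbf p|_\infty\le\alpha\text{ a.e.}\}.\tag{D($\alpha$)}$$

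Here $K\in\mathcal L(L^2(\Omega))$, $B=\mu I+K^*K$ and $|v|_B^2=(v,B^{-1}v)$. The space $H_0(\operatorname{div})$ consists of the $L^2$-fields with divergence in $L^2$ and zero normal trace. We write $(\cdot,\cdot)$ for the $L^2$-inner product and $|\cdot|_1$, $|\cdot|_\infty$ for the usual norms on $\mathbb R^\ell$. The upper-level objective asks the localized residual to lie in a variance corridor:

$$j(u):=\frac12\int_\Omega\big((R-\overline\sigma^2)^+\big)^2+\big((\underline\sigma^2-R)^+\big)^2\,dx,\qquad R(x):=\int_\Omega w(x,y)(Ku-f)^2(y)\,dy,$$

with $w\in L^\infty(\Omega\times\Omega)$ and $0<\underline\sigma\le\overline\sigma$.

Throughout, $\Omega\subset\mathbb R^\ell$ is bounded, open and convex, as in the regularity theory of [13], and one of the following holds.

- **(A1)** $K=I$, $\mu=0$ and $f\in L^\infty(\Omega)$.
- **(A2)** $\mu>0$, and $K$ extends to a bounded operator from $L^1(\Omega)$ to $L^2(\Omega)$.

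Case (A2) includes convolution with an $L^2$-kernel and the sampling of finitely many Fourier or Haar coefficients. The term $\mu I$ is the stabilization used in [13, §4].

If $\alpha\in C(\overline\Omega)$ is positive, then by [12, Thm. 3.4] the function $u_\alpha$ solves

$$\text{minimize}\quad\frac12|Ku-f|_{L^2}^2+\frac\mu2|u|_{L^2}^2+\int_\Omega\alpha\,d|\mathcal Du|_1\quad\text{over }u\in BV(\Omega)\cap L^2(\Omega).\tag{P}$$

(For $\mu>0$, apply that theorem to the operator $B^{1/2}$ and the datum $B^{-1/2}K^*f$.) The $H^1$-penalty does not by itself make $\alpha$ continuous when $\ell\ge2$. In [13] the problem $(\mathrm D(\alpha))$ is replaced by the minimization over $H_0^1(\Omega)^\ell$ of

$$\frac\beta2|\mathbf p|_{H^1_0}^2+\frac\gamma2|\mathbf p|_{L^2}^2+\frac12|\operatorname{div}\mathbf p+K^*f|_B^2+\frac1\epsilon\sum_{i=1}^\ell\int_\Omega G_\delta(|p_i|-\alpha)\,dx,\tag{1.1}$$

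where $G_\delta$ is the smoothing of $\frac12(r^+)^2$ given in [13, (1.4)]. We call the resulting bilevel problem $(\tilde{\mathbb P})$. Its optimal weights lie in $H^2(\Omega)\cap C^{0,r}(\overline\Omega)$ [13, Thm. 3.1 and its proof], but the estimates depend on the smoothing parameters.

This raises the question addressed here: *is the regularity of the optimal weight a property of the model, or is it produced by the smoothing?* We show that continuity belongs to the model and $H^2$-regularity does not. Under the standing assumptions, $(\mathbb P)$ has a solution, and every local minimizer satisfies

$$|\alpha(x)-\alpha(y)|\le C|x-y|\log\Big(2+\frac1{|x-y|}\Big)\qquad\text{for all }x\ne y\text{ in }\overline\Omega\tag{1.2}$$

(Theorem 3.4). For $\ell\ge2$ and a periodic pattern of squares, the optimal weight has a kink along every edge and attains the modulus in (1.2) at the corners (Theorem 4.1).

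Section 2 treats an obstacle problem with rough data. In section 3 we prove that $u_\alpha$ is Lipschitz in $\log\alpha$ and deduce that optimal weights solve such an obstacle problem. Section 4 contains the example and its consequence for $(\tilde{\mathbb P})$. The letter $C$ denotes constants that may depend on the problem data, but never on the particular weight.

We close this section with related work. An $H^2$-result for optimal fidelity weights in a smoothed model is given in [4]. Without smoothing, existence of optimal weights is proved in [15] for classes with a prescribed modulus of continuity, and in [6] for weights that are piecewise constant on dyadic partitions. In the present paper the modulus is a consequence of optimality. Lipschitz dependence on the weight and stationarity conditions for the discrete problem are studied in [7], and duality for discontinuous weights in [9]. It is known that a kink in a given weight can create a jump in the image [10, 14]; our example goes in the opposite direction. We know of no earlier regularity theorem for minimizers of $(\mathbb P)$.

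## 2. An obstacle problem with rough data

Let $L=-\Delta+I$ be the Neumann operator, so that $(Lv,\varphi)=(v,\varphi)_{H^1}$ for $v$ in its domain and $\varphi\in H^1(\Omega)$. Let $P$ be the $H^1$-projection onto $\mathcal A_{\rm ad}$. Theorem 2.1 of [13] concerns right-hand sides in $L^2$. We need the divergence of a bounded field, together with a term that grows like the gradient of the solution.

**Theorem 2.1.** *Suppose that $\alpha\in\mathcal A_{\rm ad}$ satisfies*

$$(\alpha,a-\alpha)_{H^1}\ge\int_\Omega\mathbf G\cdot\nabla(a-\alpha)+\psi\,(a-\alpha)\,dx\qquad\forall a\in\mathcal A_{\rm ad},\tag{2.1}$$

*where $|\mathbf G|\le M_0$ and $|\psi|\le M_0(1+|\nabla\alpha|)$ a.e. Then (1.2) holds with $C=C(\Omega,M_0,\underline\alpha,\overline\alpha)$. Moreover $\nabla\alpha\in BMO_{\rm loc}(\Omega)$, and hence $\alpha\in W^{1,s}_{\rm loc}(\Omega)$ for all $s<\infty$.*

The proof interpolates, in the manner of Tartar [18], between two classical properties of obstacle problems: the comparison principle and a bound of Lewy–Stampacchia type (see [16]). We include their proofs.

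**Lemma 2.2.** *For $\omega,\omega'\in H^1(\Omega)$ the following hold.*

(i) $|P\omega-P\omega'|_{L^\infty}\le2|\omega-\omega'|_{L^\infty}$.

(ii) *If $L\omega\in L^\infty(\Omega)$, then $|LP\omega|_{L^\infty}\le2|L\omega|_{L^\infty}+\underline\alpha$.*

*Proof.* (i) Let $a=P\omega$, $a'=P\omega'$, and assume $m:=|\omega-\omega'|_{L^\infty}<\infty$. Put $\zeta=((a-\omega)-(a'-\omega')-m)^+$. Where $\zeta>0$ we have $\zeta\le a-a'$, so $a-\zeta$ and $a'+\zeta$ are admissible. Adding the two projection inequalities gives
$$|\zeta|_{H^1}^2+m\int_\Omega\zeta\,dx=\big((a-\omega)-(a'-\omega'),\zeta\big)_{H^1}\le0 .$$
Thus $\zeta=0$ and $a-a'\le2m$. The other inequality follows by symmetry.

(ii) For $\rho>0$ let $a_\rho$ solve $La_\rho+\pi_\rho=L\omega$, where $\pi_\rho=\rho^{-1}((a_\rho-\overline\alpha)^+-(\underline\alpha-a_\rho)^+)$. Then $a_\rho\rightharpoonup P\omega$ in $H^1(\Omega)$ as $\rho\downarrow0$; see [13, proof of Thm. 2.1]. Let $m=|L\omega|_{L^\infty}+\underline\alpha$. Testing with $\zeta=(a_\rho-\overline\alpha-\rho m)^+$ gives $|\zeta|^2_{H^1}\le(L\omega-m,\zeta)\le0$. Testing with $\zeta=(\underline\alpha-a_\rho-\rho m)^+$ gives $|\zeta|_{H^1}^2\le(\underline\alpha-m-L\omega,\zeta)\le0$. Hence $|\pi_\rho|\le m$, and the resulting bound on $La_\rho$ passes to the limit. □

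We also use the semigroup $E_t=e^{-tL}$. On a bounded convex domain its kernel $k_t$ satisfies

$$k_t(x,y)+\sqrt t\,|\nabla_xk_t(x,y)|\le Ct^{-\ell/2}e^{-c|x-y|^2/t},\qquad0<t\le1,\tag{2.2}$$

for some $c>0$; see [5, Thm. 3.2.9] and [19, Thm. 1.2]. In particular, $\nabla E_t$ has norm at most $Ct^{-1/2}$ on $L^1$ and on $L^\infty$.

*Proof of Theorem 2.1.* *Step 1: An energy bound.* Let $B_r$ be a ball of radius $r\le1$ centered in $\overline\Omega$. Choose a cutoff $0\le\eta\le1$ that equals $1$ on $B_r$, vanishes outside $B_{2r}$, and satisfies $|\nabla\eta|\le2/r$. The function $a=\alpha-\eta^2(\alpha-\underline\alpha)$ is admissible, and (2.1) gives
$$\int_\Omega\eta^2|\nabla\alpha|^2dx\le C\int_\Omega(\eta|\nabla\eta|+\eta^2)(1+|\nabla\alpha|)\,dx .$$
By the inequalities of Young and Cauchy–Schwarz,

$$\int_{B_r\cap\Omega}|\nabla\alpha|^2dx\le Cr^{\ell-2},\qquad\int_{B_r\cap\Omega}|\psi|\,dx\le Cr^{\ell-1}.\tag{2.3}$$

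Since $\Omega$ is bounded, the second estimate holds for all $r>0$.

*Step 2: The unconstrained solution.* Define $\omega\in H^1(\Omega)$ by $(\omega,v)_{H^1}=(\mathbf G,\nabla v)+(\psi,v)$ for all $v\in H^1(\Omega)$. Then (2.1) says that $\alpha=P\omega$. Summing over dyadic annuli and using (2.2) and (2.3), we get $\int_\Omega|\psi(x)|k_t(x,y)\,dx\le Ct^{-1/2}$ for all $y$ and $t\le1$. Hence, for $v\in L^2(\Omega)$,
$$|(LE_t\omega,v)|=|(\mathbf G,\nabla E_tv)+(\psi,E_tv)|\le Ct^{-1/2}|v|_{L^1}.$$
Since $\omega-E_t\omega=\int_0^tLE_\tau\omega\,d\tau$, it follows that
$$|LE_t\omega|_{L^\infty}\le Ct^{-1/2},\qquad|\omega-E_t\omega|_{L^\infty}\le Ct^{1/2}.$$

*Step 3: The modulus of continuity.* For $k\in\mathbb N_0$ put $a_k=P(E_{4^{-k}}\omega)$. Lemma 2.2 yields
$$|a_k-\alpha|_{L^\infty}\le C2^{-k},\qquad|La_k|_{L^\infty}\le C2^k.$$
If $v$ and $Lv$ are bounded, the identity $v=E_tv+\int_0^tE_\tau Lv\,d\tau$ gives
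$$|\nabla v|_{L^\infty}\le C\big(t^{-1/2}|v|_{L^\infty}+t^{1/2}|Lv|_{L^\infty}\big),\qquad 0<t\le1 .$$
Apply this to $a_0$ with $t=1$ and to $a_{k+1}-a_k$ with $t=4^{-k}$. Summation gives $|\nabla a_k|_{L^\infty}\le C(k+1)$. Thus $\alpha$ has a continuous representative, and by convexity of $\Omega$,
$$|\alpha(x)-\alpha(y)|\le C2^{-k}+C(k+1)|x-y|.$$
Taking the least $k$ with $2^{-k}\le|x-y|$ proves (1.2).

*Step 4: Mean oscillation.* We use Campanato's comparison argument [3]. Let $B_r\subset\Omega$ with $r\le1$. Let $a$ be harmonic in $B_r$ with $v:=a-\alpha\in H_0^1(B_r)$, and set $a=\alpha$ elsewhere. By the maximum principle $a\in\mathcal A_{\rm ad}$. Since $(\nabla\alpha,\nabla v)=-|\nabla v|^2_{L^2}$, we obtain from (2.1), Poincaré's inequality and (2.3) that
$$|\nabla v|_{L^2}^2\le C\big(r^{\ell/2}+r|\nabla\alpha|_{L^2(B_r)}\big)|\nabla v|_{L^2}\le Cr^{\ell/2}|\nabla v|_{L^2}.$$
Let $O(r)$ be the root mean square oscillation of $\nabla\alpha$ on $B_r$. The interior estimate for the harmonic field $\nabla a$ gives $O(\tau r)\le C_0\tau\,O(r)+C\tau^{-\ell/2}$ for $0<\tau<1$, with $C_0=C_0(\ell)$. Fix $\tau$ with $C_0\tau\le\frac12$ and iterate. This bounds $O$ on small balls, locally uniformly in the center. The last assertion follows from the John–Nirenberg inequality. □

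## 3. Stability of the reconstruction and regularity of optimal weights

Testing the optimality conditions for two weights $a$ and $\alpha$ against each other bounds $|u_a-u_\alpha|_{L^2}$ by a multiple of $|a-\alpha|_{L^\infty}^{1/2}$. This gives no first-order information. We obtain a Lipschitz estimate by converting a change of weight exactly into a change of data.

In both cases (A1) and (A2) we have $K^*f\in L^\infty(\Omega)$ and
$$B=\mu_0I+H^*H,\qquad\mu_0>0,\qquad\kappa:=\|H\|_{L^1\to L^2}<\infty,$$
with $(\mu_0,H)=(1,0)$ and $(\mu_0,H)=(\mu,K)$, respectively. We say that $\mathbf p\in\mathbf K(\alpha)$ *calibrates* $u\in L^2(\Omega)$ in $\mathbf K(\alpha)$ if

$$(u,\operatorname{div}\mathbf p'-\operatorname{div}\mathbf p)\ge0\qquad\forall\,\mathbf p'\in\mathbf K(\alpha).\tag{3.1}$$

In that case $-\operatorname{div}\mathbf p\in\partial\Phi_\alpha(u)$, where $\Phi_\alpha(u):=\sup\{-(u,\operatorname{div}\mathbf p'):\mathbf p'\in\mathbf K(\alpha)\}$.

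Consider $(\mathrm D(\alpha))$ with $K^*f$ replaced by $g\in L^2(\Omega)$. It has a solution by the direct method, and the divergence of a solution is unique. Its solutions are exactly the fields $\mathbf p$ that calibrate $B^{-1}(\operatorname{div}\mathbf p+g)$. We denote this function by $U_\alpha(g)$, so that $u_\alpha=U_\alpha(K^*f)$.

For $H=0$ the next lemma is the complete accretivity estimate of Bénilan and Crandall [2]. The nonlocal term is handled by truncation.

**Lemma 3.1.** *Let $C_B:=\mu_0^{-1}(1+4\kappa^2|\Omega|/\mu_0)$. For $\alpha\in\mathcal A_{\rm ad}$, $g_1,g_2\in L^2(\Omega)$ and $1\le s\le\infty$,*
$$|U_\alpha(g_1)-U_\alpha(g_2)|_{L^s}\le C_B|g_1-g_2|_{L^s}.$$

*Proof.* Let $I_\alpha(v)=\int_\Omega\alpha|\nabla v|_1dx$ on $H^1(\Omega)$, and $I_\alpha=+\infty$ elsewhere in $L^2(\Omega)$. By the Hahn–Banach theorem in $L^1(\Omega)^\ell$, a function $\xi\in L^2(\Omega)$ satisfies $(\xi,\cdot)\le I_\alpha$ if and only if $\xi=-\operatorname{div}\mathbf p$ for some $\mathbf p\in\mathbf K(\alpha)$. Hence $\Phi_\alpha=I_\alpha^{**}$ is the lower semicontinuous envelope of $I_\alpha$ in $L^2(\Omega)$.

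Let $\theta$ be continuous and piecewise linear with $\theta(0)=0$ and $0\le\theta'\le1$. The chain rule and the convexity of $|\cdot|_1$ give
$$I_\alpha(v_1-\theta(v_1-v_2))+I_\alpha(v_2+\theta(v_1-v_2))\le I_\alpha(v_1)+I_\alpha(v_2),$$
and this inequality passes to the envelope $\Phi_\alpha$. Put $u_i=U_\alpha(g_i)$, $v=u_1-u_2$, $e=g_1-g_2$ and $y=H^*Hv$. Since $g_i-Bu_i\in\partial\Phi_\alpha(u_i)$, we obtain

$$(\mu_0v+y,\theta(v))\le(e,\theta(v)).\tag{3.2}$$

By scaling and dominated convergence, (3.2) also holds for $\theta_k(r)=\operatorname{sign}(r)\chi_{\{|r|>k\}}$, $k\ge0$.

We first bound $y$. Assume $y\neq0$ and let $k=2|y|_{L^\infty}/\mu_0$. On $\{|v|>k\}$ we have $|y|\le\mu_0|v|/2$, so the choice $\theta_k$ gives $\int_{\{|v|>k\}}|v|\,dx\le2|e|_{L^1}/\mu_0$. The truncation $\theta(r)=\max(-k,\min(r,k))$ gives $(y,\theta(v))\le k|e|_{L^1}$. Therefore
$$|Hv|_{L^2}^2=(y,v)\le k|e|_{L^1}+|y|_{L^\infty}\int_{\{|v|>k\}}|v|\,dx\le2k|e|_{L^1}.$$
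As $|y|_{L^\infty}\le\kappa|Hv|_{L^2}$, we conclude that $|y|_{L^\infty}\le4\kappa^2|e|_{L^1}/\mu_0$.

Now let $k\ge0$ be arbitrary. The choice $\theta_k$ in (3.2) yields
$$\int_\Omega(\mu_0|v|-\mu_0k)^+dx\le\int_\Omega(|e-y|-\mu_0k)^+dx .$$
It follows that $\mu_0|v|_{L^s}\le|e-y|_{L^s}$. For $s=1$ and $s=\infty$ this is immediate, and otherwise one integrates against $k^{s-2}dk$. The bound on $y$ and Hölder's inequality finish the proof. □

Since $U_\alpha(0)=0$, the lemma bounds $u_\alpha$ in $L^\infty(\Omega)$. If $\mathbf p$ solves $(\mathrm D(\alpha))$, then $\operatorname{div}\mathbf p=Bu_\alpha-K^*f$ and $\underline\alpha\,|\mathcal Du_\alpha|_1(\Omega)\le\Phi_\alpha(u_\alpha)=-(u_\alpha,\operatorname{div}\mathbf p)$. Thus

$$|u_\alpha|_{L^\infty}+|\operatorname{div}\mathbf p|_{L^\infty}+|\mathcal Du_\alpha|_1(\Omega)\le C\qquad\forall\alpha\in\mathcal A_{\rm ad}.\tag{3.3}$$

If $\rho\in H^1(\Omega)\cap L^\infty(\Omega)$ and $\mathbf p\in H_0(\operatorname{div})$ is bounded, then $\rho\mathbf p\in H_0(\operatorname{div})$ and $\operatorname{div}(\rho\mathbf p)=\rho\operatorname{div}\mathbf p+\mathbf p\cdot\nabla\rho$. For smooth weights, the next statement corresponds to the product rule for Anzellotti's pairing [1]. The proof below needs no continuity.

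**Lemma 3.2.** *Let $\alpha,a\in\mathcal A_{\rm ad}$. If $\mathbf p$ calibrates $u$ in $\mathbf K(\alpha)$, then $(a/\alpha)\mathbf p$ calibrates $u$ in $\mathbf K(a)$.*

*Proof.* Let $\rho=a/\alpha$ and $c=\underline\alpha/\overline\alpha$. Then $c\rho\le1$ and $\rho\mathbf p\in\mathbf K(a)$. For $\mathbf p'\in\mathbf K(a)$,
$$|\mathbf p+c(\mathbf p'-\rho\mathbf p)|_\infty\le(1-c\rho)\alpha+ca=\alpha .$$
Inserting this field into (3.1) gives $(u,\operatorname{div}(\mathbf p'-\rho\mathbf p))\ge0$. □

**Theorem 3.3.** *Assume (A1) or (A2). Let $\alpha,a\in\mathcal A_{\rm ad}$, let $\mathbf p$ solve $(\mathrm D(\alpha))$, and set $\mathbf z=\mathbf p/\alpha$. Then, for $1\le s\le\infty$,*

$$|u_a-u_\alpha|_{L^s}\le C_B\,|\operatorname{div}((a-\alpha)\mathbf z)|_{L^s}\le C\,|\log a-\log\alpha|_{W^{1,s}}.\tag{3.4}$$

*Proof.* Let $e=\operatorname{div}((a-\alpha)\mathbf z)$. We have $Bu_\alpha=\operatorname{div}(a\mathbf z)+K^*f-e$, and $a\mathbf z$ calibrates $u_\alpha$ in $\mathbf K(a)$ by Lemma 3.2. This means that

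$$u_\alpha=U_a(K^*f-e).\tag{3.5}$$

Lemma 3.1 gives the first inequality. With $\rho=a/\alpha$,

$$e=(\rho-1)\operatorname{div}\mathbf p+\mathbf p\cdot\nabla\rho=(\rho-1)\operatorname{div}\mathbf p+a\,\mathbf z\cdot\nabla\log\rho.\tag{3.6}$$

The second inequality follows from (3.3), $|\mathbf z|_\infty\le1$ and $|\rho-1|\le(\overline\alpha/\underline\alpha)|\log\rho|$. □

The case $s=1$ is the one that leads to the main result.

**Theorem 3.4.** *Let $\Omega\subset\mathbb R^\ell$ be bounded, open and convex, and assume (A1) or (A2). Then $(\mathbb P)$ has a global minimizer. Every local minimizer $\alpha$, with respect to the $H^1$-norm, satisfies (1.2) with a constant that depends only on the data, and $\nabla\alpha\in BMO_{\rm loc}(\Omega)$. In particular, $\alpha\in C^{0,r}(\overline\Omega)$ for all $r<1$, and $u_\alpha$ solves* (P).

*Proof.* If $u$ and $v$ range over a bounded subset of $L^\infty(\Omega)$, their localized residuals are uniformly bounded. They differ pointwise by at most
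$$|w|_{L^\infty}\int_\Omega|K(u-v)|\,|K(u+v)-2f|\,dx\le C|u-v|_{L^1}$$
under either assumption. By (3.3), therefore,

$$|j(u_a)-j(u_\alpha)|\le C|u_a-u_\alpha|_{L^1}\qquad\forall a,\alpha\in\mathcal A_{\rm ad}.\tag{3.7}$$

*Step 1: Existence.* A minimizing sequence has a subsequence with $\alpha_n\rightharpoonup\alpha\in\mathcal A_{\rm ad}$ in $H^1(\Omega)$. Then $\alpha_n/\alpha\rightharpoonup1$ in $H^1(\Omega)$. With $\mathbf z$ as in Theorem 3.3, formula (3.6) shows that $e_n:=\operatorname{div}((\alpha_n-\alpha)\mathbf z)\rightharpoonup0$ in $L^2(\Omega)$. By (3.3), the functions $v_n=u_{\alpha_n}-u_\alpha$ lie in a compact subset of $L^2(\Omega)$. Identity (3.5) and the monotonicity of $\partial\Phi_{\alpha_n}$ give
$$\mu_0|v_n|_{L^2}^2\le(e_n,v_n)\to0 .$$
By (3.7) and the weak lower semicontinuity of the norm, $\alpha$ is a global minimizer.

*Step 2: A bounded multiplier.* Let $\alpha$ be a local minimizer, with $\mathbf p$ and $\mathbf z$ as in Theorem 3.3, and let $a\in\mathcal A_{\rm ad}$. For small $t>0$ we have $\hat J(\alpha+t(a-\alpha))\ge\hat J(\alpha)$. Use (3.7) and (3.4) with $s=1$, divide by $\lambda t$, and let $t\downarrow0$. This gives
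$$(\alpha,a-\alpha)_{H^1}+C_2|\operatorname{div}((a-\alpha)\mathbf z)|_{L^1}\ge0,$$
where $C_2$ depends only on the data. The left-hand side is the maximum of
$$(\alpha,a-\alpha)_{H^1}+\big(q,\ \mathbf z\cdot\nabla(a-\alpha)+(a-\alpha)\operatorname{div}\mathbf z\big)\tag{3.8}$$
over the set $\{q:|q|\le C_2\text{ a.e.}\}$, which is convex and weakly compact in $L^2(\Omega)$. The expression (3.8) is affine and weakly continuous in $q$, and it is affine and $H^1$-continuous in $a$. By the minimax theorem [17], there is a single $q$ in this set for which (3.8) is nonnegative for all $a\in\mathcal A_{\rm ad}$.

*Step 3: Regularity.* We have obtained (2.1) with $\mathbf G=-q\mathbf z$ and $\psi=-q\operatorname{div}\mathbf z$. Since $\operatorname{div}\mathbf z=(\operatorname{div}\mathbf p-\mathbf z\cdot\nabla\alpha)/\alpha$, estimate (3.3) gives $|\psi|\le C(1+|\nabla\alpha|)$. Theorem 2.1 now applies. The statement on (P) follows from the duality theorem quoted in section 1. □

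**Remark 3.1.** The proof uses only (3.7) and the lower bound $j\geq0$. It therefore also covers the supervised loss $j(u)=|u-u_{\rm true}|_{L^2}^2$ with bounded $u_{\rm true}$. No special property of $|\cdot|_\infty$ was used either. Theorems 3.3 and 3.4 give the same stability, existence and regularity for any norm on $\mathbb R^\ell$, and in particular for the isotropic total variation.

## 4. An explicit optimal weight

In this section we solve a denoising instance of $(\mathbb P)$ exactly. Here it matters that the dual constraint uses the maximum norm, as it does in [13].

### 4.1. Data and result

Let $\ell\ge2$, $\Omega=(0,1)^\ell$, $K=I$ and $\mu=0$. For $n\in\mathbb N$ set $d=1/(4n)$ and
$$Q=\{x\in\Omega:\operatorname{dist}(x_i,4d\mathbb Z)<d\text{ for }i=1,2\},\qquad\Gamma=\partial Q\cap\Omega,\qquad f=M\chi_Q .$$
Thus $|Q|=\frac14$, and for $\ell=2$ the datum is a periodic array of squares. We use the circular averaging filter of width $4d$. That is, $w(x,y)=(4d)^{-\ell}$ if $\operatorname{dist}(x_i-y_i,\mathbb Z)<2d$ for all $i$, and $w(x,y)=0$ otherwise.

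Write $m(v)=\int_\Gamma v\,d\mathcal H^{\ell-1}$, and define the single layer potential $S\in H^1(\Omega)$ by
$$(S,v)_{H^1}=m(v)\qquad\forall v\in H^1(\Omega).$$
Since $m(S)=|S|_{H^1}^2\ge(\int_\Omega S)^2=m(1)^2=(2d)^{-2}$, we have

$$\Lambda:=\frac{16}3\,m(S)\ge\frac4{3d^2}.\tag{4.1}$$

**Theorem 4.1.** *Let $\ell\geq2$, $\lambda>0$, $0<\underline\sigma\le\overline\sigma$ and $M\ge3\underline\sigma$. For all sufficiently large $n$, the function*
$$\alpha^*=t^*S,\qquad t^*=\frac4{\sqrt3\,\Lambda}\Big(\underline\sigma^2-\frac\lambda{2\Lambda}\Big)^{1/2},$$
*is continuous and positive on $\overline\Omega$. For any bounds with $\underline\alpha\le\alpha^*\le\overline\alpha$, it is the unique global minimizer of $(\mathbb P)$. It does not belong to $H^2(\Omega)$, it depends only on $(x_1,x_2)$, and*

$$\alpha^*(x_1,x_2)=\alpha^*(d,d)+\frac{t^*}{2\pi}(x_1+x_2-2d)\log\varrho+O(\varrho)\tag{4.2}$$

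*as $\varrho:=|(x_1-d,x_2-d)|\to0$. Hence the modulus in (1.2) cannot be replaced by any modulus that is $o(r|\log r|)$ as $r\downarrow0$.*

### 4.2. A calibration

For constant weights, squares are calibrated by elementary fields; see [8]. The weight $S$ has an unbounded gradient, and we correct such a field by a stream function. A *cell* is one of the cubes of side $2d$ into which the grid $2d\mathbb Z^\ell$ divides $\Omega$. Neighboring cells carry mirror images of $Q$. By reflection and uniqueness,

$$(S,b)_{H^1(Y)}=\int_{\Gamma\cap Y}b\,d\mathcal H^{\ell-1}\qquad\text{for every cell }Y\text{ and all }b\in H^1(Y).\tag{4.3}$$

**Lemma 4.2.** *There are $d_0,C_1>0$, depending only on $\ell$, such that the following holds for $d\le d_0$. The function $S$ is continuous and positive on $\overline\Omega$, and $S-\frac1{2\pi}(x_1+x_2-2d)\log\varrho$ is Lipschitz on $(0,2d)^\ell$. There is $\mathbf z\in H_0(\operatorname{div})$ with $|\mathbf z|_\infty\le1$ such that, for every cell $Y$ and all $b\in H^1(Y)\cap L^\infty(Y)$,*

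(i) $\int_Y\operatorname{div}(b\mathbf z)\,dx=0$ *and* $\int_{Q\cap Y}\operatorname{div}(b\mathbf z)\,dx=\int_{\Gamma\cap Y}b\,d\mathcal H^{\ell-1}$;

(ii) $\operatorname{div}(S\mathbf z)=\Lambda(\chi_Q-\frac14)$;

(iii) $|\operatorname{div}(b\mathbf z)|_{L^2(Y)}\le C_1|\nabla b|_{L^2(Y)}$ *whenever* $\int_{\Gamma\cap Y}b\,d\mathcal H^{\ell-1}=0$.

*Proof.* It suffices to construct a field with zero normal trace on one cell and to extend it by reflection. By uniqueness, $S$ depends only on $(x_1,x_2)$ and is symmetric in these variables. The field will also depend only on $(x_1,x_2)$, with $z_3=\dots=z_\ell=0$. We rescale to $Y_1=(0,2)^2$ with coordinates $(x,y)$, and put $Q_1=(0,1)^2$ and $\Gamma_1=\partial Q_1\cap Y_1$. In this proof, constants do not depend on $d$.

*Step 1: The potential.* Write $s(x,y):=2d\,S(dx,dy)=1+\varepsilon T(x,y)$ with $\varepsilon=2d^2$. By (4.3),
$$\int_{Y_1}\nabla T\cdot\nabla v+d^2Tv=\int_{\Gamma_1}v-\frac12\int_{Y_1}v\qquad\forall v\in H^1(Y_1).$$
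Taking $v=1$ and $v=T$ shows that $T$ has mean zero and $|T|_{H^1}\le C$. Let $\Sigma=\partial[-1,1]^2$. After even reflection,
$$-\Delta T=\mathcal H^1|_\Sigma-\tfrac12-d^2T\quad\text{in }(-3,3)^2 .$$
Let $N(\xi)=-\frac1{2\pi}\int_\Sigma\log|\xi-\eta|\,d\mathcal H^1(\eta)$. Then $\Delta(T-N)$ is bounded in $L^4$, so interior $W^{2,4}$-estimates bound $T-N$ in $C^1(\overline{Y_1})$.

Each vertical side of $\Sigma$ contributes to $\partial_1N$ a signed angle divided by $2\pi$, which is at most $\frac12$ in modulus. The horizontal sides contribute
$$\frac1{2\pi}\big(\log|\xi-(1,\pm1)|-\log|\xi-(-1,\pm1)|\big).$$
On $Y_1$ only the logarithm centered at $(1,1)$ is unbounded. Using symmetry,
$$\Big|\partial_iT(\xi)-\frac1{2\pi}\log|\xi-(1,1)|\Big|\le C\quad\text{a.e. in }Y_1,\quad i=1,2 .$$
Thus $T-\frac1{2\pi}(x+y-2)\log|(x-1,y-1)|$ has bounded gradient, which gives the Lipschitz assertion. Moreover, $\nabla s$ is bounded in $L^p(Y_1)$ for each $p<\infty$, and

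$$|s-1|\le C\varepsilon,\qquad\partial_1s\le C\varepsilon,\qquad|\partial_1s(x,y)|\le C\varepsilon\big(1+\big|\log|y-1|\big|\big).\tag{4.4}$$

The middle estimate is one-sided and uses the sign of the logarithm. The first one gives positivity for small $d$.

*Step 2: The field.* Let $h(x)=\min(x,2-x)$, and let $k=1$ on $(0,1)$ and $k=\frac13$ on $(1,2)$. Set
$$\hat s(x,y)=s(\max(x,1),y),\qquad\bar s(x)=\int_0^1\hat s(x,t)\,dt,$$
$$\Psi(x,y)=h(x)\int_0^{\min(y,1)}\big(\hat s(x,t)-\bar s(x)\big)\,dt .$$
By (4.4), $\bar s$ and $\Psi$ are Lipschitz with constant $C\varepsilon$. Also, $\Psi$ vanishes on $\partial Y_1$ and for $y\ge1$. Define $\mathbf v=(v_1,v_2)$ by
$$v_1(x,y)=\bar s(1)h(x)k(y)+(\partial_2\Psi)(x,y)-(\partial_1\Psi)(y,x),\qquad v_2(x,y)=v_1(y,x).$$
The terms involving $\Psi$ form the rotated gradient of $\Psi(x,y)-\Psi(y,x)$. They are therefore divergence free with zero normal trace. Hence $\mathbf v\in H_0(\operatorname{div};Y_1)$ and

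$$\operatorname{div}\mathbf v=\bar s(1)\big(h'(x)k(y)+h'(y)k(x)\big)=\tfrac83\,\bar s(1)\big(\chi_{Q_1}-\tfrac14\big).\tag{4.5}$$

*Step 3: The constraint.* We show that $|v_1|\le s$ for small $\varepsilon$. By symmetry, $|v_2|\le s$ then holds as well.

If $y>1$, then $|v_1|\le\frac13+C\varepsilon\le s$.

If $y<1<x$, then $v_1=(2-x)(s(x,y)+\bar s(1)-\bar s(x))$. Hence
$$|v_1|\le s-(x-1)(s-C\varepsilon)\le s .$$

If $x,y<1$, then

$$v_1=x\,s(1,y)-\int_0^x\big(s(1,t)-\bar s(1)\big)\,dt.\tag{4.6}$$

The integral vanishes at $x=1$, so it is at most $C\varepsilon(1-x)$ in modulus. The one-sided bound in (4.4) gives $s(1,y)\le s(x,y)+C\varepsilon(1-x)$. Together these yield
$$|v_1|\le s(x,y)-(1-x)(1-C\varepsilon)\le s(x,y).$$

*Step 4: Properties (i)–(iii).* Put $\mathbf z=\mathbf v/s$, so that $|\mathbf z|_\infty\le1$. By (4.6), the restriction of $\mathbf z$ to $Q_1$ is of class $H^1$ and continuous up to the boundary. Its outer normal component is $1$ on $\Gamma_1$ and $0$ on the rest of $\partial Q_1$. The Gauss–Green formula gives (i).

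By (4.5), after returning to the original variables, $\operatorname{div}(S\mathbf z)$ is a constant multiple of $\chi_Q-\frac14$. Taking $b=S$ in (i) and summing over the cells identifies this constant as $\Lambda$.

Finally, $\operatorname{div}\mathbf z=(\operatorname{div}\mathbf v-\mathbf z\cdot\nabla s)/s$ is bounded in every $L^p$, $p<\infty$. We have $\operatorname{div}(b\mathbf z)=\mathbf z\cdot\nabla b+b\operatorname{div}\mathbf z$. So (iii) follows on $(0,2)^\ell$ from Hölder's inequality and the Sobolev–Poincaré inequality for functions with zero mean on the interface. Both sides of (iii) scale in the same way. □

### 4.3. Global optimality

*Proof of Theorem 4.1.* By (4.1), we may take $n$ so large that $d\le d_0$, $\Lambda>C_1^2$ and $2\Lambda\underline\sigma^2>\lambda$. Continuity, positivity and (4.2) follow from Lemma 4.2. Since $-\Delta S+S=\mathcal H^{\ell-1}|_\Gamma$ is not a function, $\alpha^*\notin H^2(\Omega)$. It remains to prove optimality. For $a\in\mathcal A_{\rm ad}$ let $r_a=u_a-f$.

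*Step 1: A bound for the residual.* We claim that

$$|r_a|_{L^2}^2\le\Lambda|a|_{H^1}^2,\quad\text{with equality only if $a$ is a multiple of $S$.}\tag{4.7}$$

The functions $\varphi_k=\min\big(1,k(d-\max_{i=1,2}\operatorname{dist}(x_i,4d\mathbb Z))^+\big)$ converge to $\chi_Q$ in $L^2(\Omega)$. By continuity of the traces of $a$ on parallel faces, $\int_\Omega a|\nabla\varphi_k|_1dx\to m(a)$. Consequently,

$$-\int_Q\operatorname{div}\mathbf p\,dx=\lim_{k\to\infty}(\mathbf p,\nabla\varphi_k)\le m(a)\qquad\forall\,\mathbf p\in\mathbf K(a).\tag{4.8}$$

By Lemma 4.2(i), the field $-a\mathbf z\in\mathbf K(a)$ attains equality. Hence $(f,r_a)\ge-(f,\operatorname{div}(a\mathbf z))$. Minimality in $(\mathrm D(a))$ gives $|f+r_a|_{L^2}\le|f-\operatorname{div}(a\mathbf z)|_{L^2}$. Expanding the squares, we obtain
$$|r_a|_{L^2}\le|\operatorname{div}(a\mathbf z)|_{L^2}.$$

On each cell $Y$, properties (i), (ii) and (4.3) give
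$$(\operatorname{div}(S\mathbf z),\operatorname{div}(b\mathbf z))_{L^2(Y)}=\Lambda(S,b)_{H^1(Y)}\qquad\forall b\in H^1(Y)\cap L^\infty(Y).$$
Decompose $a=t_YS+b$ on $Y$ with $(S,b)_{H^1(Y)}=0$. By (4.3), property (iii) applies to $b$, and so
$$|\operatorname{div}(a\mathbf z)|_{L^2(Y)}^2\le\Lambda t_Y^2|S|_{H^1(Y)}^2+C_1^2|b|_{H^1(Y)}^2\le\Lambda|a|_{H^1(Y)}^2 .$$
The last inequality is strict unless $b=0$. Summing over the cells proves the estimate in (4.7). In the case of equality, $a/S\in H^1(\Omega)$ is constant on each cell, and hence constant.

*Step 2: A lower bound for the objective.* The filter satisfies $\int_\Omega w(x,y)\,dx=1$, so the localized residual of $u_a$ has mean $|r_a|_{L^2}^2$. Jensen's inequality and (4.7) give

$$\hat J(a)\ge\frac12\big((\underline\sigma^2-|r_a|_{L^2}^2)^+\big)^2+\frac\lambda2|a|_{H^1}^2\ge\phi(|a|_{H^1}^2),\tag{4.9}$$

where $\phi(\tau)=\frac12((\underline\sigma^2-\Lambda\tau)^+)^2+\frac\lambda2\tau$. The unique minimizer $\tau^*$ of $\phi$ is given by $\Lambda\tau^*=\underline\sigma^2-\lambda/(2\Lambda)$. Since $|S|_{H^1}^2=3\Lambda/16$, we have $|\alpha^*|_{H^1}^2=\tau^*$.

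*Step 3: The bound is attained only at $\alpha^*$.* Let $\mathbf p^*=-\alpha^*\mathbf z$. By Lemma 4.2(ii),
$$u^*:=f+\operatorname{div}\mathbf p^*=(M-t^*\Lambda)\chi_Q+\tfrac14t^*\Lambda .$$
Here $t^*\Lambda\le4\underline\sigma/\sqrt3<M$. Fields in $H_0(\operatorname{div})$ have divergence of mean zero, so (4.8) shows that $\mathbf p^*$ calibrates $u^*$. Thus $u_{\alpha^*}=u^*$.

The residual $-t^*\Lambda(\chi_Q-\frac14)$ is $4d$-periodic and has squared $L^2$-norm $\Lambda\tau^*$. Therefore $R\equiv\Lambda\tau^*<\underline\sigma^2$, and $\hat J(\alpha^*)=\phi(\tau^*)$. So $\alpha^*$ is a global minimizer.

If $a$ is any global minimizer, then $|a|_{H^1}^2=\tau^*$ and equality holds throughout (4.9). As $\underline\sigma^2-\Lambda\tau^*>0$, equality also holds in (4.7). Hence $a$ is a positive multiple of $S$ with the same norm as $\alpha^*$, that is, $a=\alpha^*$. □

### 4.4. Consequence for the smoothed problem

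The example shows that the $H^2$-regularity in [13] cannot be uniform in the smoothing parameters.

**Corollary 4.3.** *Let $\ell=2$, and take data and bounds as in Theorem 4.1. Let $\alpha_k$ be global minimizers of $(\tilde{\mathbb P})$ for positive parameters $(\beta_k,\gamma_k,\delta_k,\epsilon_k)\to0$. Then $|\alpha_k|_{H^2}\to\infty$ and $|\alpha_k|_{W^{1,\infty}}\to\infty$.*

*Proof.* Suppose first that $a_k\in\mathcal A_{\rm ad}$ converge uniformly to some $a\in\mathcal A_{\rm ad}\cap C(\overline\Omega)$. Let $\mathbf p_k$ minimize (1.1) for the weight $a_k$ and the $k$-th parameters, and let $\mathbf p$ solve $(\mathrm D(a))$. We claim that $\operatorname{div}\mathbf p_k\to\operatorname{div}\mathbf p$ in $L^2(\Omega)$.

Extend $\mathbf p$ by zero, contract it towards the center of $\Omega$, mollify, and multiply by a constant slightly below $1$ (compare [11]). Since $a$ is uniformly continuous and bounded below, this approximates $\mathbf p$ in $H_0(\operatorname{div})$ by smooth, compactly supported fields that lie in $\mathbf K(a_k)$ for all large $k$. The penalty vanishes on such fields, because $G_\delta=0$ on $(-\infty,0]$. So the upper limit of the minimal values of (1.1) is at most $\frac12|\operatorname{div}\mathbf p+f|_{L^2}^2$.

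The formula [13, (1.4)] gives $G_\delta(r)\ge\frac12((r-\delta)^+)^2$. It follows that $\mathbf p_k$ is bounded in $H_0(\operatorname{div})$ and that its weak limit points lie in $\mathbf K(a)$. These limit points therefore solve $(\mathrm D(a))$, and $|\operatorname{div}\mathbf p_k+f|_{L^2}\to|\operatorname{div}\mathbf p+f|_{L^2}$. This proves the claim.

Now assume that a subsequence of $\alpha_k$ is bounded in $H^2(\Omega)$ or in $W^{1,\infty}(\Omega)$. A further subsequence converges uniformly, and weakly in $H^1(\Omega)$, to some $\hat\alpha$ in the same space. Let $\hat J_k$ be the reduced objective of the $k$-th smoothed problem. Since $j$ is continuous on $L^2(\Omega)$, the claim gives
$$\hat J(\hat\alpha)\le\liminf_k\hat J_k(\alpha_k)\le\lim_k\hat J_k(\alpha^*)=\hat J(\alpha^*).$$
By uniqueness $\hat\alpha=\alpha^*$. But $\alpha^*$ belongs to neither space. □

## 5. Conclusion

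On convex domains and under (A1) or (A2), the unsmoothed bilevel model selects continuous weights by itself. The link between the primal and the dual problem therefore holds at every local minimizer. For the anisotropic model in dimensions $\ell\ge2$, the best general modulus is $r|\log r|$, and $H^2$-regularity can fail.

Several questions remain open. We do not know whether optimal weights for the isotropic total variation are always Lipschitz, since our example relies on corners that the anisotropic model preserves. We have not shown that the minimizers of $(\tilde{\mathbb P})$ satisfy (1.2) uniformly in the smoothing parameters. Finally, the multiplier $q$ in the proof of Theorem 3.4 is only shown to be bounded. A sharp stationarity system, as asked for in [13], would also require an adjoint equation for it.
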